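\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information With Renewal Clocks in Gossip Networks: When the Poisson Assumption Matters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider arbitrary networks in which nodes contact randomly drawn neighbors at the ticks of independent stationary renewal clocks with finite variance. We determine when the inter-tick distribution can change the expected age of information at a node by more than a constant factor. If every clock only pushes or only pulls, the expected age lies between $1/2$ and $2+\sigma^2$ times its value under Poisson clocks of the same rates, where $\sigma^2$ bounds the squared coefficients of variation. For push-pull gossip, the age under a unit-mean distribution $F$ is at most a constant times the age under $G$, on all networks, if and only if $G(s)\le\kappa F(\kappa s)$ for some $\kappa$ and all $s$. Thus, Poisson analysis is always order-accurate exactly when $F(s)=\Theta(s)$ near zero. Periodic clocks with independent phases, which are the best choice on trees of independent links, are the worst choice for push-pull up to a constant, and can lose a factor of order $\sqrt n$ against Poisson clocks on $n$ nodes. For unit-rate push-pull with one contact per tick, large losses require a node that is contacted at a high rate.
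\end{abstract}

\section{Introduction}\label{sect:introduction}
Vehicles, sensors and replicated caches often track a changing source by exchanging packets with their neighbors. Each node keeps the freshest packet it has seen, and its age of information is the time since that packet left the source. The dependence of age on network topology has been studied extensively under Poisson updates \cite{survey}. Devices, however, are driven by timers, which need not be memoryless. One would therefore like to know which conclusions of the Poisson theory can be trusted.

Kaswan and Ulukus \cite{kaswan23} answered this for trees whose links carry independent non-arithmetic renewal processes. They showed that the long-term expected age at node $v$ is
\begin{align}\label{eqn:tree}
\lim_{t\to\infty}\E[X_v(t)]=\sum_{e}\frac{\E[Y_e^2]}{2\E[Y_e]}
\end{align}
where $e$ runs over the links between the source and $v$, and $Y_e$ is the inter-update time of link $e$. Two principles emerge from (\ref{eqn:tree}): only the mean and the variance matter, and more regular updates give fresher information.

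In this work, we ask how far these principles extend to gossip on arbitrary networks. A gossiping node wakes up according to its own clock and contacts a randomly drawn neighbor. A Poisson clock splits into independent Poisson processes, one for each neighbor. A general renewal clock does not, so we face dependent links in addition to cycles.

To see what can happen, connect a source and a user through $n$ parallel relays. At each tick of its unit-rate clock, every node exchanges packets with a random neighbor. A relay can serve the user on its own only by ticking twice, once to pull from the source and once to push to the user. With Poisson clocks, some relay does this within a time of order $1/\sqrt n$. With periodic clocks, every relay needs a full period, and the age stays bounded away from zero for all $n$. The age is thus governed by the probability of very short inter-tick times, which the mean and variance do not determine. The question is whether more complicated networks are sensitive to still other features of the distribution.

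The closest earlier results concern independent links. The analysis of \cite{kaswan23} is extended in \cite{kaswan25}, which also treats version age and fully-connected networks, and \cite{ring26} shows that the $\sqrt n$ scaling of the ring persists under renewal links. For Poisson updates, \cite{yates21} gives a recursion for arbitrary networks, \cite{pushpull} studies push-pull, and \cite{mm24} identifies the age with a first passage percolation distance. Our reduction to shortest paths follows the idea of \cite{mm24}, and comparing mean distances through concave functions of the weights goes back to \cite{vdbk}. In rumor spreading, \cite{acan,gnw,amp} compare Poisson clocks with globally synchronized rounds, and our separating examples use the diamond graphs of \cite{acan}. The influence of short inter-event times on epidemics is emphasized in \cite{masuda}. We are not aware of an earlier comparison, valid on all networks, for general renewal clocks that drive several links.

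In this paper, we show that for independent finite-variance clocks, no other feature of the distribution affects the expected age by more than a constant factor. We first treat clocks that only push or only pull, for which the Poisson age is correct up to explicit constants on every network (Theorem~\ref{thm:oneway}). We then give a necessary and sufficient condition for one distribution to be as good as another, up to a constant, under push-pull on every network (Theorem~\ref{thm:twoway}). For unit-rate push-pull with one contact per tick, we further show that the effect of the distribution is at most linear in the largest rate at which a node is contacted (Theorem~\ref{thm:hubs}). We close with examples, which include non-Poisson versions of the known scaling laws for complete graphs, rings and grids.

\section{Model and Notations}\label{sect:model}
A network has finitely many nodes, including the source $0$, and finitely many independent clocks. Clock $c$ has an owner $u$ and a rate $\mu_c$. Its ticks form a stationary renewal process on the real line with inter-tick times distributed as $Y/\mu_c$. Here, $Y>0$ has distribution function $F_c$, and throughout the paper
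\begin{align}\label{eqn:moments}
\E[Y]=1,\qquad \E[Y^2]\le K
\end{align}
Thus, $\sigma^2=K-1$ bounds the squared coefficient of variation. The case $Y=1$ is a periodic clock with a uniformly distributed phase.

The ticks of a clock carry i.i.d.~marks, independent of the tick times. A mark $m$ consists of two sets of nodes $I(m)$ and $O(m)$, neither containing $u$. At a tick with mark $m$, the owner pushes its packet to all nodes of $O(m)$, and then pulls from all nodes of $I(m)$. Transfers are instantaneous, each node keeps its freshest packet, and the source always has age zero. A packet pulled at one tick cannot be pushed at the same tick.

A clock is \emph{one-way} if $I(m)$ is always empty or $O(m)$ is always empty, and \emph{two-way} otherwise. A node may own several clocks. One-way clocks cover the independent links of \cite{kaswan23}, push gossip, pull gossip, and broadcast with i.i.d.~erasures. In \emph{push-pull with contact matrix $Q$}, each node $u$ owns one clock of rate $1$, and $I(m)=O(m)=\{w\}$ with probability $Q(u,w)$. In \emph{uniform push-pull} on a graph, $w$ is a uniformly drawn neighbor of $u$.

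Fix a node $v\ne0$ that packets from the source can reach. We write $\bar X_v^F$ for its stationary expected age under the distributions $F=(F_c)$, and $\bar X_v^{\rm P}$ for its expected age when all clocks are Poisson. The rates and mark distributions are held fixed in every comparison. If the source creates versions according to an independent stationary process of rate $\lambda$, the expected version age is $\lambda\bar X_v^F$, so our comparisons apply to version age as well.

A \emph{journey} is a walk whose steps are transfers at strictly increasing times. Distinct clocks almost surely never tick together. Hence, $X_v(t)\le t$ holds exactly when there is a journey from $0$ to $v$ within $[0,t]$. Let $T$ be the earliest arrival time at $v$ of a journey that leaves $0$ at or after time $0$. By stationarity, $T$ has the distribution of the age, and
\begin{align}
\bar X_v^F=\E[T]
\end{align}

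We use the following facts about a unit-rate clock; see \cite{serfozo} for background. Let $R$ and $R'$ be its backward and forward recurrence times at a fixed instant. Each has density $1-F$ and mean at most $K/2$, and $\Pb(R+R'\le s)=\E[Y;Y\le s]$. Since $\min\{Y,s\}\ge Ys/(Y+s)$, Jensen's inequality under the size-biased law of $Y$ gives
\begin{align}\label{eqn:rho}
\frac{s}{s+K}\le\rho(s):=\Pb(R\le s)=\E[\min\{Y,s\}]\le s
\end{align}
Let $S_1=0$, and let $S_i$ be the sum of the first $i-1$ terms of an i.i.d.~sequence of inter-tick times. Lorden's inequality \cite{lorden} states that $\sum_i\Pb(S_i\le s)\le s+K$. By restarting at the first $S_i$ that falls in an interval $J$, we also have
\begin{align}\label{eqn:lorden}
\sum_{i\ge1}\Pb(S_i\in J)\le|J|+K
\end{align}

The next lemma connects the stationary model with the setting of \cite{kaswan23}. It is not used in later proofs.

\begin{lemma}\label{lemma:limit}
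If the clocks are non-arithmetic ordinary renewal processes started at time $0$, with all ages initially zero, then $\E[X_v(t)]\to\bar X_v^F$.
\end{lemma}

\begin{Proof}
By the key renewal theorem, the marked ticks in $[t-x,t]$, viewed from $t$, converge in distribution to their stationary version. The variable $\min\{X_v(t),x\}$ is a function of these ticks which is continuous when no two of them coincide and none is at an endpoint. Hence, $X_v(t)$ converges in distribution.

For uniform integrability, fix a path of $\ell$ usable links from $0$ to $v$. If $X_v(t)>\ell x$, then one of $\ell$ consecutive windows of length $x$ contains no transfer on the corresponding link. The transfers on a link include an independent thinning of one clock. This is a renewal process whose inter-renewal time $Z$ has finite variance. By conditioning on its last renewal before the window, it misses the window with probability at most a constant times $\sum_{j\ge0}\Pb(Z>x+j)$. This bound is integrable in $x$ and does not depend on $t$.
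\end{Proof}

\section{Replacing Clocks With Static Delays}\label{sect:devices}
A \emph{device} is a random directed graph with non-negative edge weights, built on the nodes of the network and possibly some private auxiliary nodes. A journey may enter a device edge at any time, and the traversal takes a time equal to the weight. In all our devices, a passage between ordinary nodes has positive weight almost surely. We will replace the clocks by independent devices one at a time, defining $T$ as before in each intermediate network. Once all clocks are replaced, $T$ is a shortest path distance.

Fix $t$ and a clock $c$ with owner $u$. Choose the time unit so that $\mu_c=1$, and condition on all other clocks and devices. Considering only journeys that avoid $c$, let $a_w$ be the earliest arrival time at $w$ from the source, starting at time $0$. Likewise, let $b_w$ be the latest time at which one can be at $w$ and still reach $v$ by time $t$. Define
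\begin{align}
a(m)=\min_{w\in I(m)}a_w,\qquad b(m)=\max_{w\in O(m)}b_w
\end{align}
where empty minima are $+\infty$ and empty maxima are $-\infty$.

If some journey that avoids $c$ reaches $v$ by time $t$, then $T\le t$ whatever replaces $c$. We therefore assume that there is none, which implies $b_u\le a_u$. We call the conditional probability of $\{T\le t\}$ the \emph{success probability} of the clock, or of the device that replaces it. If a replacement never decreases the success probability, it makes $T$ stochastically smaller. If it never increases the success probability, it makes $T$ stochastically larger.

A tick at time $r$ with mark $m$ is an \emph{in-tick} if $r\ge a(m)$, and an \emph{out-tick} if $r\le b(m)$. Let $\alpha$ be the time of the first in-tick. After its loops are erased, a journey visits $u$ at most once. It then uses one pull of $c$, one push of $c$, or a pull followed by a push. Hence, up to a null event, the clock succeeds exactly when
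\begin{align}\label{eqn:success}
\alpha\le b_u,\ \text{ or an out-tick occurs after }\min\{\alpha,a_u\}
\end{align}
where ``after'' is meant strictly.

Take the following objects to be independent: a pair $(R,R')$, an inter-tick time $Y$, two sequences $(S_i)$ and $(S'_j)$ as in Section~\ref{sect:model}, and two i.i.d.~sequences of marks $(m_i)$ and $(m'_j)$. Note that $R$ and $R'$ are in general dependent. Define
\begin{align}
A=\min_{i\ge1}\{a(m_i)+S_i\},\quad B=\max_{j\ge1}\{b(m'_j)-S'_j\}
\end{align}

\begin{lemma}\label{lemma:success}
The time $\alpha$ has the distribution of $A+R$. An out-tick occurs after $\alpha$ with probability $\Pb(A+R+Y\le B)$. The success probability of the clock is $\Pb(\mathcal E)$, where
\begin{align}\label{eqn:event}
\mathcal E={}&\{A+R\le a_u,\ A+R\le\max\{b_u,B-Y\}\}\nonumber\\
&\cup\{A+R>a_u,\ a_u+R'\le B\}
\end{align}
\end{lemma}

\begin{Proof}
For a fixed $x$, represent the ticks before $x$ as $x-R-S_i$ with marks $m_i$, and the ticks after $x$ as $x+R'+S'_j$ with marks $m'_j$. Then, $\alpha\le x$ is equivalent to $A+R\le x$, which proves the first claim. Further, an out-tick occurs after $x$ exactly when $x+R'\le B$.

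The time $\alpha$ is a stopping time at which the clock renews. Given $\alpha=x<\infty$, a later out-tick therefore occurs with probability $\Pb(x+Y\le B)$. Since $B-Y$ is independent of $A+R$, the second claim follows. For the same reason, the first event in (\ref{eqn:event}) has the probability of success with $\alpha\le a_u$.

When $\alpha>a_u\ge b_u$, success means that an out-tick occurs after $a_u$. The representation above with $x=a_u$ turns this case into the second event in (\ref{eqn:event}).
\end{Proof}

A stationary renewal process is reversible, and the success event is unchanged when we reverse time and exchange $a$ with $-b$. Every consequence of Lemma~\ref{lemma:success} thus has a \emph{mirror image}, in which pushes and pulls trade places.

When all clocks have been replaced, we again examine one device conditionally on the others. Then, $a_w$ is the distance from $0$ to $w$ without that device. We similarly let $g_w$ be the distance from $w$ to $v$, and $T_0$ the distance from $0$ to $v$, without that device. We also set $g(m)=\min_{w\in O(m)}g_w$.

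\section{Age in Networks With One-Way Clocks}\label{sect:oneway}

\begin{theorem}\label{thm:oneway}
If all clocks are one-way and satisfy (\ref{eqn:moments}), then
\begin{align}
\tfrac12\,\bar X_v^{\rm P}\le\bar X_v^F\le(1+K)\,\bar X_v^{\rm P}
\end{align}
\end{theorem}

\begin{Proof}
A pulling clock succeeds when $\alpha\le b_u$. By Lemma~\ref{lemma:success}, it has the same success probability as the device with edges $w\to u$ of weight $R+S_i$, for all $i$ and $w\in I(m_i)$. By the mirror image, a pushing clock has the same success probability as the device with edges $u\to w$ of weight $R'+S'_j$, for $w\in O(m'_j)$. Replacing all clocks in this way preserves the distribution of $T$.

Now condition on all devices but one, and take its rate to be $1$. For a pulling device, $T=\min\{T_0,A+R+g_u\}$. This is a non-decreasing concave function of $A+R$, which has the distribution of $\alpha$. A pushing device gives the same expression with $a$ and $g$ exchanged, so it suffices to treat the pulling case. Let
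\begin{align}
p(y)=\Pb(a(m)\le y),\qquad\Lambda(y)=\int_{-\infty}^yp(r)\,dr
\end{align}
If $p$ vanishes identically or $g_u=\infty$, the device is irrelevant. Otherwise, $\Lambda$ is convex and increases strictly from $0$ to $\infty$, starting at the smallest possible value of $a(m)$. Its inverse is concave, so $T$ is a non-decreasing concave function of $\zeta=\Lambda(\alpha)$. For a Poisson clock of rate $\nu$, $\zeta$ is exponential with rate $\nu$. We claim that $h(z)=\E[\min\{\zeta,z\}]$ satisfies
\begin{align}\label{eqn:icv}
\tfrac12\big(1-e^{-2z}\big)\le h(z)\le(1+K)\big(1-e^{-z/(1+K)}\big)
\end{align}

Let $z=\Lambda(y)>0$, and let $N$ count the in-ticks up to time $y$. By stationarity, $\E[N]=z$. Thus, $\Pb(\zeta\le z)=\Pb(N\ge1)\le z$, and $h(z)\ge\int_0^z(1-s)^+ds$. The function $(1-s)^+-e^{-2s}$ is first positive and then negative, and its integral over $[0,\infty)$ is zero. This gives the lower bound in (\ref{eqn:icv}).

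Given $\alpha=x\le y$, the later ticks are at the times $x+S_i$, $i\ge2$. For $0<q<1$, the set $\{r\in(x,y]:p(r)>q\}$ is an interval. Applying (\ref{eqn:lorden}) to it and integrating over $q$, we get
\begin{align}
\E[N\mid\alpha=x]\le1+K+\Lambda(y)-\Lambda(x)
\end{align}
Consequently, $z\le(1+K)\Pb(\zeta\le z)+\E[(z-\zeta)^+]$. Since $h(z)=z-\E[(z-\zeta)^+]$ and $h'(z)=\Pb(\zeta>z)$ almost everywhere, this reads $h'\le1-h/(1+K)$. Integrating from $h(0)=0$ gives the upper bound in (\ref{eqn:icv}).

Up to an additive constant, a continuous non-decreasing concave function on $[0,\infty)$ is a non-negative mixture of the functions $\min\{\cdot,z\}$, $0<z\le\infty$. By (\ref{eqn:icv}), substituting the device of a Poisson clock of rate $2\mu_c$ cannot increase $\E[T]$, and substituting that of rate $\mu_c/(1+K)$ cannot decrease it. We make these substitutions for all clocks in turn. Multiplying all rates by $\nu$ divides the age by $\nu$, which yields the theorem.
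\end{Proof}

On a line of independent links with $\E[Y^2]=K$, the ratio $\bar X_v^F/\bar X_v^{\rm P}$ equals $K/2$. Hence, periodic clocks attain the lower bound, and the upper bound has the right order in $K$.

\section{Age in Networks With Two-Way Clocks}\label{sect:twoway}
We now state the main result.

\begin{theorem}\label{thm:twoway}
(a) Consider any network, and distributions $(F_c)$ and $(G_c)$ that satisfy (\ref{eqn:moments}). Suppose that, for some $\kappa\ge1$, every two-way clock satisfies
\begin{align}\label{eqn:condition}
G_c(s)\le\kappa F_c(\kappa s)\quad\text{for all }s>0
\end{align}
Then,
\begin{align}\label{eqn:main}
\bar X_v^F\le72\,\kappa\,(K+2)^3\,\bar X_v^G
\end{align}
(b) Conversely, let $F$ and $G$ be two distributions satisfying (\ref{eqn:moments}), each used for all clocks. If $\bar X_v^F\le C\bar X_v^G$ for uniform push-pull on every connected graph, with $C$ independent of the graph, then (\ref{eqn:condition}) holds for some $\kappa$.
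\end{theorem}

Markov's inequality gives $F(2)\ge1/2$. Hence, (\ref{eqn:condition}) is automatic when $\kappa\ge2$ and $s\ge2/\kappa$, and the existence of $\kappa$ depends only on the behavior near zero. Comparing with the exponential and constant distributions gives the following.

\begin{corollary}\label{cor:classes}
Let all clocks have a distribution $F$ satisfying (\ref{eqn:moments}). The ratio $\bar X_v^F/\bar X_v^{\rm P}$ is bounded away from $0$ and $\infty$ over all networks if and only if $F(s)=\Theta(s)$ as $s\to0$. Further, on every network, $\bar X_v^F$ is at most $144(K+2)^3$ times the expected age under periodic clocks.
\end{corollary}

We prove part (b) on a two-hop network, and then turn to part (a).

\subsection{Diamond Network}
In the diamond network, each of $n$ relays is adjacent to $0$ and to $v$, and there are no other edges.

\begin{lemma}\label{lemma:diamond}
For uniform push-pull on the diamond network with common distribution $F$, and every $s>0$,
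\begin{align}\label{eqn:diamond}
\Pb(T\le s)\le2s+nsF(s)
\end{align}
Moreover, if $nsF(s)\ge1$, then $\E[T]\le46Ks$, even if only the clocks of the relays are used.
\end{lemma}

\begin{Proof}
If $T\le s$, then either $0$ or $v$ ticks in $[0,s]$, or some relay ticks twice in $[0,s]$. A given relay does so with probability $\Pb(R+Y\le s)\le sF(s)$, which proves (\ref{eqn:diamond}).

Let $Z$ be the time that a given relay needs to contact $0$ and afterwards $v$. Then, $T$ is at most the minimum of $n$ independent copies of $Z$, and $\E[Z]\le K/2+3\le4K$. We may thus assume $s\le4K$. For $s\le y\le4K$, the first two ticks and (\ref{eqn:rho}) give
\begin{align}
\Pb(Z\le2y)\ge\tfrac14\rho(y)F(s)\ge\frac{y}{20Kns}
\end{align}
Hence, $\Pb(T>2y)\le e^{-y/(20Ks)}$ in this range. For $x>8K$, Markov's inequality gives $\Pb(T>x)\le2^{1-n}\Pb(Z>x)$, and $2^{1-n}\le1/n\le s$. Integrating, $\E[T]\le2s+40Ks+4Ks\le46Ks$.
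\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:twoway}(b)]
Assume $C\ge1$ and set $D=92CK$. Let $s\le1/(8D)$ with $G(s)>0$, and take the diamond network with $n=\lceil1/(sG(s))\rceil\le2/(sG(s))$ relays. Lemma~\ref{lemma:diamond} gives $\bar X_v^G\le46Ks$, so $\bar X_v^F\le Ds/2$. Under $F$, Markov's inequality and (\ref{eqn:diamond}) yield
\begin{align}
\frac12\le\Pb(T\le Ds)\le\frac14+\frac{2DF(Ds)}{G(s)}
\end{align}
Thus, $G(s)\le8DF(Ds)$. For $s>1/(8D)$, we have $F(16Ds)\ge1/2$. Therefore, $\kappa=16D$ works for all $s$.
\end{Proof}

\subsection{Arbitrary Networks}
In (\ref{eqn:event}), the wait before the first push is $Y$ when the owner pulled the packet with this clock, and $R'$ when the packet arrived otherwise. We handle the two cases by placing the clock between a fast device and a slow device. The weights below are for rate $1$, and are divided by $\mu_c$ in general.

Let $k=\lceil K\rceil+1$. The \emph{fast device} has two auxiliary nodes $u^-$ and $u^+$, and the following edges:
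\begin{itemize}
\item $w\to u^-$ of weight $R+(i-k)^+$, for $i\ge1$ and $w\in I(m_i)$;
\item $u^-\to u$ of weight $0$, $u\to u^+$ of weight $R'$, and $u^-\to u^+$ of weight $Y$;
\item $u^+\to w$ of weight $(j-k)^+$, for $j\ge1$ and $w\in O(m'_j)$.
\end{itemize}
A simple path uses the edges of this device in one consecutive block. Indeed, two separate passages would have to be $w\to u^-\to u$ and $u\to u^+\to w'$, and these share the node $u$.

The \emph{slow device} is one of the following three, chosen uniformly and independently of everything else:
\begin{enumerate}
\item edges $w\to u$ of weight $R+S_i$ for $w\in I(m_i)$, and $u\to w$ of weight $R'+Y+S'_j$ for $w\in O(m'_j)$;
\item edges $w\to u$ of weight $R+Y+S_i$ for $w\in I(m_i)$, and $u\to w$ of weight $R'+S'_j$ for $w\in O(m'_j)$;
\item an auxiliary node $u^\circ$, with edges $w\to u^\circ$ of weight $R+S_i$ for $w\in I(m_i)\cup\{u\}$, and $u^\circ\to w$ of weight $Y+S'_j$ for $w\in O(m'_j)\cup\{u\}$.
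\end{enumerate}
The three types allow a quick pull, a quick push, and a quick pull followed by a push, respectively. Each type also offers the other two kinds of passage, with a delay of finite mean. All edges of a given type meet one node, so a loop-erased journey passes through the device at most once.

\begin{lemma}\label{lemma:sandwich}
Let $T_{\rm fast}^F$ and $T_{\rm slow}^F$ be the distances from $0$ to $v$ when all clocks are replaced by fast and by slow devices, respectively. Then,
\begin{align}
\E[T_{\rm fast}^F]\le\bar X_v^F\le\E[T_{\rm slow}^F]
\end{align}
\end{lemma}

\begin{Proof}
It suffices to compare success probabilities. Type 1 succeeds when $A+R\le b_u$ or $\min\{a_u,A+R\}+R'+Y\le B$. Since $b_u\le a_u$, this event is contained in $\mathcal E$. Type 2 is the mirror image of type 1.

For type 3, apply the second claim of Lemma~\ref{lemma:success} with $u$ added to all sets $I(m)$ and $O(m)$. The success probability of the device is then the probability that the clock has ticks $r<r'$, with marks $m$ and $m'$, such that
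\begin{align}
r\ge\min\{a_u,a(m)\},\qquad r'\le\max\{b_u,b(m')\}
\end{align}
The case $a_u\le r<r'\le b_u$ is impossible, and each of the other three cases implies (\ref{eqn:success}). Thus, no type has a larger success probability than the clock, which proves the upper bound.

For the lower bound, note that $\mathcal E$ is contained in
\begin{align}\label{eqn:union}
\{A+R\le b_u\}&\cup\{a_u+R'\le B\}\nonumber\\
&\cup\{A+R+Y\le B\}
\end{align}
Let $A_k$ and $B_k$ be defined as $A$ and $B$, with $(i-k)^+$ and $(j-k)^+$ in place of $S_i$ and $S'_j$. The fast device succeeds whenever (\ref{eqn:union}) holds for $A_k$ and $B_k$. The event (\ref{eqn:union}) is decreasing in $A$ and increasing in $B$, and $A$, $B$, $(R,R',Y)$ are independent. It therefore remains to show that $A_k$ is stochastically smaller than $A$; the mirror image handles $B_k$.

Fix $x$, and let $f(s)=-\log\Pb(a(m)>x-s)\in[0,\infty]$, which is non-increasing in $s$. The number of indices $i$ with $(i-k)^+\le s$ is $k+\lfloor s\rfloor\ge s+K$. Applying (\ref{eqn:lorden}) to the level sets of $f$ gives $\E[\sum_if(S_i)]\le\sum_if((i-k)^+)$. By Jensen's inequality,
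\begin{align}
\Pb(A>x)&=\E\big[e^{-\sum_if(S_i)}\big]\nonumber\\
&\ge e^{-\sum_if((i-k)^+)}=\Pb(A_k>x)
\end{align}
as required.
\end{Proof}

Next, we show that a constant speed-up makes the slow devices better than the fast ones. The comparison for a single device must hold without any loss, since it is repeated once for every clock.

\begin{lemma}\label{lemma:speedup}
Under the assumptions of Theorem~\ref{thm:twoway}(a), we have $\E[T_{\rm slow}^F]\le L\,\E[T_{\rm fast}^G]$ with $L=72\kappa k^3$.
\end{lemma}

\begin{Proof}
Start with the fast devices for $G$. Replace them one at a time by the slow devices for $F$ with all weights divided by $L$. The final distance is $T_{\rm slow}^F/L$, so it suffices to show that no step increases the expected distance. Condition on the other devices, take $\mu_c=1$, and drop the index $c$.

Use the same marks $m_i,m'_j$ in the old and the new device. Let $W$ and $\tilde W$ be the lengths of the shortest routes from $0$ to $v$ that pass exactly once through the old and the new device, respectively. The two distances are $\min\{T_0,W\}$ and $\min\{T_0,\tilde W\}$. Define
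\begin{align}
U&=\min_i\{a(m_i)+(i-k)^+\}\\
U'&=\min_j\{g(m'_j)+(j-k)^+\}
\end{align}
and let $V_1=U+g_u$, $V_2=a_u+U'$, $V_3=U+U'$ and $V=\min\{V_1,V_2,V_3\}$. With $R,R',Y$ taken from $G$,
\begin{align}\label{eqn:W}
W=\min\{&V_1+R,\ V_2+R',\nonumber\\
&V_3+R+\min\{Y,R'\}\}
\end{align}
Let $\Hc$ record, for each of the two mark sequences, the first $k$ marks up to their order, and all later marks. Then, $V_1,V_2,V_3$ are $\Hc$-measurable. We prove that, for every $x\le\infty$,
\begin{align}\label{eqn:goal}
\E[\min\{\tilde W,x\}\mid\Hc]\le\E[\min\{W,x\}\mid\Hc]
\end{align}
Taking $x=T_0$ then finishes the proof. If $V=\infty$, there is nothing to show. Otherwise, set $\delta=1/(12\kappa k^2)$.

\emph{Case 1: $x\le V+\delta$.} For $y\le V+\delta$, let $s_l=(y-V_l)^+\le\delta$. Under $G$, both $\Pb(R+Y\le s)$ and $\Pb(R+R'\le s)$ are at most $sG(s)$. Hence,
\begin{align}\label{eqn:fastball}
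\Pb(W\le y\mid\Hc)\le s_1+s_2+2s_3G(s_3)
\end{align}

For the new device, let $\tilde U=\min_i\{a(m_i)+S_i/L\}$, and define $\tilde U'$ likewise. We claim that $\Pb(\tilde U\le U\mid\Hc)\ge1/k$. If one of the first $k$ marks attains $U$, then by exchangeability $m_1$ does so with probability at least $1/k$, and $S_1=0$. Otherwise, an $\Hc$-measurable index $i>k$ attains $U$, and
\begin{align}
\Pb(S_i/L>i-k)\le\frac{i-1}{L(i-k)}\le\frac kL\le\frac12
\end{align}
This proves the claim, as $k\ge2$. The same bound holds for $\tilde U'$. Given $\Hc$, the two events are independent of each other, of $(R,R',Y)$, and of the type of the device.

On these two events, the three types give $\tilde W\le V_1+R/L$, $\tilde W\le V_2+R'/L$ and $\tilde W\le V_3+(R+Y)/L$, respectively, with $R,R',Y$ now taken from $F$. Therefore,
\begin{align}\label{eqn:slowball}
\Pb(\tilde W\le y\mid\Hc)\ge\frac1{3k^2}\Big[&\rho(Ls_1)+\rho(Ls_2)\nonumber\\
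&+\rho(Ls_3/2)F(Ls_3/2)\Big]
\end{align}
Since $2K/L\le\delta$, (\ref{eqn:rho}) gives $\rho(Ls/2)\ge s/(2\delta)=6\kappa k^2s$ for $s\le\delta$. Since $L/2\ge\kappa$, (\ref{eqn:condition}) gives $\kappa F(Ls_3/2)\ge G(s_3)$. For a one-way clock this last step is not needed, because $V_3=\infty$ and $s_3=0$. Thus, the right side of (\ref{eqn:slowball}) is at least that of (\ref{eqn:fastball}). As $\E[\min\{W,x\}\mid\Hc]=x-\int_{-\infty}^x\Pb(W\le y\mid\Hc)\,dy$, and likewise for $\tilde W$, we obtain (\ref{eqn:goal}).

\emph{Case 2: $x>V+\delta$.} We have $W\ge V$, and (\ref{eqn:fastball}) gives $\Pb(W\le V+\delta\mid\Hc)\le4\delta\le1/2$. Hence, the right side of (\ref{eqn:goal}) is at least $V+\delta/2$.

Given all the marks, consider the passage and the indices $i,j$ that attain $V$, setting an unused index to $1$. Every type of the new device offers this passage with weight at most $(R+R'+Y+S_i+S'_j)/L$. The mean of this quantity is at most
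\begin{align}
\frac{K+i+j-1}{L}\le\frac{3k}{L}+(i-k)^++(j-k)^+
\end{align}
The last two terms are already included in $V$. Consequently,
\begin{align}\label{eqn:mean}
\E[\tilde W\mid\Hc]\le V+\frac{3k}L
\end{align}
Since $3k/L=\delta/2$, this proves (\ref{eqn:goal}).
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:twoway}(a)]
Lemmas~\ref{lemma:sandwich} and~\ref{lemma:speedup} give
\begin{align}
\bar X_v^F\le\E[T_{\rm slow}^F]\le L\,\E[T_{\rm fast}^G]\le L\bar X_v^G
\end{align}
and $k\le K+2$.
\end{Proof}

The dependence on short inter-tick times can be removed by design. For a Poisson clock, $R$, $R'$ and $Y$ are i.i.d., so $\Pb(\mathcal E)$ equals the probability that $A+R\le b_u$ or $\min\{a_u,A+R\}+R'\le B$. This is the success probability of the two one-way devices of Section~\ref{sect:oneway}, used together and independently. Splitting each two-way Poisson clock into an independent push clock and pull clock, both of the original rate, therefore preserves $\bar X_v^{\rm P}$. By Theorem~\ref{thm:oneway}, nodes that use two independently phased periodic timers in this way have expected age at most $2\bar X_v^{\rm P}$ on every network.

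\subsection{Networks Without Hubs}
The two ends of a diamond are contacted at rate $n/2$. We now show that such hubs are needed for the distribution to have a large effect.

\begin{theorem}\label{thm:hubs}
Consider push-pull with contact matrix $Q$, and let $\Delta=\max_w\sum_uQ(u,w)$. For all distributions $(F_c)$ and $(G_c)$ that satisfy (\ref{eqn:moments}),
\begin{align}
\bar X_v^F\le540\,(K+3)^3\,\Delta\,\bar X_v^G
\end{align}
\end{theorem}

\begin{Proof}
Write $T=T_{\rm fast}^G$, and let $T^+$ be the distance after $R$ and $R'$ are increased by $1$ in every fast device. The modified devices have $W\ge V+1$ in (\ref{eqn:W}). The bound (\ref{eqn:mean}) holds for every $L\ge1$ and does not use (\ref{eqn:condition}). With $L=3k$, it gives (\ref{eqn:goal}) by Jensen's inequality. Replacing devices as in Lemma~\ref{lemma:speedup}, we get
\begin{align}\label{eqn:hops}
\bar X_v^F\le3k\,\E[T^+]\le3k\,(\E[T]+2\E[M])
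\end{align}
where $M$ is the number of devices on a simple path that attains $T$.

Let $d_c(w,x)$ be the lightest passage from $w$ to $x\neq w$ through the unmodified fast device of clock $c$. Note that $\Delta\ge1$, and set $\theta=36\Delta(k+1)^2$. We have $\E[e^{-\theta R}]=\E[e^{-\theta R'}]\le1/\theta$ and $\sum_ie^{-\theta(i-k)^+}\le k+1$. A passage that ends at $x$ is a pull by $x$, a push to $x$, or a pull followed by a push to $x$. Summing over these possibilities,
\begin{align}
\sum_{c,w}\E\big[e^{-\theta d_c(w,x)}\big]&\le\frac{(1+\Delta)(k+1)+\Delta(k+1)^2}{\theta}\nonumber\\
&\le\frac1{12}
\end{align}
A simple path passes through each device at most once, and the devices are independent. Sum over paths backward from $v$ and apply Markov's inequality. The probability that some simple path ending at $v$ uses $j$ devices and has length at most $j/\theta$ is then at most $(e/12)^j\le4^{-j}$.

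It follows that $\E[M]\le\theta\E[T]+\sum_jj4^{-j}=\theta\E[T]+4/9$. It also follows that $\Pb(T\le1/\theta)\le1/3$, so $\theta\E[T]\ge2/3$. Hence, $\E[M]\le2\theta\E[T]$, and (\ref{eqn:hops}) is at most $15k\theta\,\E[T]$. Lemma~\ref{lemma:sandwich} and $k+1\le K+3$ complete the proof.
\end{Proof}

The linear dependence on $\Delta$ cannot be improved. On the diamond network with $n\ge2$, we have $\Delta=n/2$. Periodic clocks give an expected age of at least $1/8$, by (\ref{eqn:diamond}) with $s=1/4$. If instead $Y$ equals $1/n$ or $2-1/n$ with equal probability, then (\ref{eqn:moments}) holds with $K=2$, and Lemma~\ref{lemma:diamond} with $s=2/n$ gives an expected age of at most $184/n$.

\section{Examples}\label{sect:examples}
We first consider the standard model of \cite{yates21}. The source pushes at rate $1$ to a uniformly drawn node, and each of $n$ nodes contacts a uniformly drawn neighbor at rate $1$. Under Poisson push gossip, the expected age is $\Theta(\log n)$ on the complete graph \cite{yates21}, and $\Theta(n^{1/(d+1)})$ on the $d$-dimensional toroidal grid with $d$ fixed \cite{mm24}. The ring is the case $d=1$. On a regular graph, Poisson pull has the same link rates as Poisson push, and Poisson push-pull doubles the rates between the nodes. Also, $\Delta\le2$. By Theorems~\ref{thm:oneway} and~\ref{thm:hubs}, these scaling laws hold under push, pull and push-pull for all node clocks that satisfy (\ref{eqn:moments}) with a fixed $K$. The nodes may use different distributions.

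Next, we compare the line with the diamond network. If $F(s)=\Theta(s^\gamma)$ near zero, Lemma~\ref{lemma:diamond} gives an expected age of $\Theta(n^{-1/(1+\gamma)})$ on the diamond. Table~\ref{table1} lists four distributions simulated in \cite{kaswan23}, along with the constant and exponential ones, all scaled to unit mean. The two networks rank them in opposite directions. By Theorem~\ref{thm:twoway}, the Beta and Rayleigh clocks give the same age up to constants on every network, and so do the uniform and exponential clocks.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
distribution & age per hop & $F(s)$ & age on\\
 & on a line & near $0$ & diamond\\
\hline\hline
constant & $1/2$ & $0$ & $\Theta(1)$\\ \hline
Beta(2,3) & $5/8$ & $\Theta(s^2)$ & $\Theta(n^{-1/3})$\\ \hline
Rayleigh & $2/\pi$ & $\Theta(s^2)$ & $\Theta(n^{-1/3})$\\ \hline
uniform on $[0,2]$ & $2/3$ & $\Theta(s)$ & $\Theta(n^{-1/2})$\\ \hline
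exponential & $1$ & $\Theta(s)$ & $\Theta(n^{-1/2})$\\ \hline
$\chi^2(1)$ & $3/2$ & $\Theta(s^{1/2})$ & $\Theta(n^{-2/3})$\\ \hline
\end{tabular}
\end{center}
\caption{Independent links on a line, and push-pull on a diamond.}
\label{table1}
\end{table}

Finally, the separation is not confined to ages shorter than one clock period. Following \cite{acan}, join $\ell$ diamonds in series, with hubs $h_0=0,h_1,\ldots,h_\ell=v$ and $\ell^2$ relays in each diamond, and run uniform push-pull. Different diamonds have independent relay clocks, so Lemma~\ref{lemma:diamond} gives $\bar X_v^{\rm P}\le\ell\cdot O(1/\ell)=O(1)$. With periodic clocks, crossing from $h_{j+1}$ to $h_{j+2}$ in less than one period requires a tick of one of these two hubs. Their clocks are independent of the arrival time at $h_j$. With probability at least $1/2$, neither ticks in the $1/4$ time units after this arrival. The expected age is therefore at least $\lfloor\ell/2\rfloor/8$, which grows as the cube root of the number of nodes.

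\end{document}
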